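# EXPONENTIAL ACTIVATION TAILS LEAVE NO BAD BASINS IN EXPRESSIVE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that can fit its data may still fail to do so, because gradient flow can stop at a local minimum or follow an activation tail to infinity. For Gaussian-smoothed ReLU, the second failure occurs on open sets of initializations at arbitrarily large widths. We prove that the exponential activation excludes both failures. Take any $n$ distinct inputs of equal norm, in any dimension, with arbitrary labels. Train every parameter of a one-hidden-layer network with $m\ge 2n$ exponential units by unregularized gradient flow on the square or logistic loss. Then the loss tends to zero from Lebesgue-almost every initialization. Nothing is assumed about the initial scale, the separation of the inputs, or the boundedness of the trajectory. The conclusion persists when these units are trained jointly with a general smooth architecture of any depth. The proof combines a speed limit for exponential units with a lower bound on the volume occupied by a positive-measure family of possibly divergent trajectories.

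## 1 QUESTION AND CONTRIBUTION

The recent paper [1] constructs an open set of Gaussian-smoothed ReLU networks that misclassify two vertices of the Boolean cube forever. The parameters diverge, activation tails select their profile, and additional width does not remove the basin. Is such a basin unavoidable at finite width, or can a different tail rule out bad basins on every dataset?

We show that the exponential tail does so. On inputs of equal norm, $2n$ fully trained exponential units reach zero loss with probability one under every initialization law that has a density. The main difficulty is the one exposed by [1]: a failing trajectory need not have a limit point at which stability can be tested. We therefore work with the limiting spectrum of $t\nabla^2L$ along the trajectory.

**Relation to previous work.** Attractors at infinity appear in [1; 2; 3]. Wide networks have favorable landscape properties [4; 5], but suboptimal local minima exist at all large widths for almost all activations [6]. An added, regularized exponential neuron removes finite bad minima [7], although optimization can then fail by divergence [8].

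Global convergence theorems have needed other restrictions. Kernel analyses prescribe the initialization and require a width that depends on the conditioning of the data [9]. The mean-field theorems [10; 11] take infinite width and assume that the flow converges. Other positive results concern quadratic activations [12], which cannot fit arbitrarily many points in fixed dimension, or linearly separable data [13]. Theorem 1 has none of these restrictions.

The use of a Laplacian identity to destabilize neurons comes from Panigrahy, Sachdeva and Zhang [14], who applied Earnshaw's principle to teacher networks with Gaussian inputs. Stable-manifold arguments exclude finite strict saddles [15], whereas we must also treat degenerate and divergent trajectories. We rely on the non-oscillation theorem of Do, Jentzen and Kuckuck [16] and the quasi-convex decomposition of Kurdyka and Parusiński [17]. Our cone argument is of Hadamard–Perron type, and the covering count follows the idea of Ruelle's entropy inequality [18].

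## 2 MODEL AND RESULT

Fix distinct inputs $x_1,\dots,x_n\in\mathbb R^d$ with a common norm $R>0$, and weights $p_i>0$. Unit $j$ has parameters $\xi_j=(a_j,w_j,b_j)\in\mathbb R^D$, where $D=d+2$. With $\Theta=\xi=(\xi_1,\dots,\xi_m)$, the predictions, loss and flow are

$$F_i(\Theta)=\sum_{j=1}^m a_j e^{w_j^\top x_i+b_j},\qquad L(\Theta)=\sum_{i=1}^n p_i\,\ell_i(F_i(\Theta)),\qquad \dot\Theta=-\nabla L(\Theta). \tag{1}$$

The loss is either square, $\ell_i(z)=\frac12(z-y_i)^2$ with $y_i\in\mathbb R$, or logistic, $\ell_i(z)=\log(1+e^{-y_iz})$ with $y_i\in\{-1,1\}$. Energy dissipation and Cauchy–Schwarz give

$$\|\Theta(t)-\Theta(0)\|\le\sqrt{t\,L(\Theta(0))}, \tag{2}$$

so every trajectory exists for all $t\ge0$.

**Theorem 1 (Zero loss from almost every start).** *Let $m\ge2n$, and fix any inputs, weights and labels as above.*

1. *For the square loss, there is an open set of starts, whose complement has Lebesgue measure zero, from which $\Theta(t)$ converges exponentially fast to a point of zero loss.*
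2. *For the logistic loss, almost every start satisfies $L(\Theta(t))\le t^{-1+o(1)}$. In particular, all examples are correctly classified from some finite time onward.*

In fixed dimension the order of the width is optimal. Indeed, $F$ depends only on the $m(d+1)$ numbers $(a_je^{b_j},w_j)$, so fitting all real labels requires $m(d+1)\ge n$.

**Corollary 1 (Arbitrary inputs).** *Let the inputs be any distinct vectors, and choose $R>\max_i\|x_i\|$. Theorem 1 applies after the coordinate $\sqrt{R^2-\|x_i\|^2}$ is appended to each input.*

## 3 WHY THE EXPONENTIAL TAIL MATTERS

Define the residuals $r_i=-p_i\ell_i'(F_i)$ and the one-unit potential

$$u_r(a,w,b)=a\sum_i r_ie^{w^\top x_i+b}.$$

Every unit climbs this same potential: $\dot\xi_j=\nabla u_r(\xi_j)$. Writing $H_j=\nabla^2u_r(\xi_j)$, we have

$$\nabla^2L=DF^\top\operatorname{diag}(p_i\ell_i'')\,DF-\operatorname{diag}(H_1,\dots,H_m). \tag{3}$$

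The first term has rank at most $n$, so it can stabilize at most $n$ units. The others must be stable on their own.

The identities $\Delta_wu_r=R^2u_r$ and $\partial_bu_r=a\,\partial_au_r=u_r$ give

$$\operatorname{tr}H_j=\frac{1+R^2}{2}\,\frac{d}{dt}a_j^2,\qquad H_je_b=\dot\xi_j, \tag{4}$$

where $e_b$ is the bias direction. Since $a_j^2\ge0$, the integral of the trace is bounded below. A unit that expands in no direction at rate $1/t$ therefore contracts in none. By the second identity, it then travels only $o(\log t)$. At that distance all its exponential features are still at least $t^{-o(1)}$.

The Gaussian tail escapes both steps. The activation of [1] satisfies $\tau^2\phi_\tau''=\phi_\tau-z\phi_\tau'$. For its bias-free units the trace formula becomes

$$\operatorname{tr}H_j=\frac{R^2}{2\tau^2}\,\frac{d}{dt}\big(a_j^2-\|w_j\|^2\big).$$

By [1, equation (37)], this imbalance behaves like a negative multiple of $\log t$ for the two positive units. The broken balance law found there is thus a contraction at rate $1/t$. Moreover, a Gaussian tail is already polynomially small in $t$ at distance of order $\sqrt{\log t}$. This lets arbitrarily many other units ignore the missed examples.

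## 4 HOW THE ALMOST-EVERYWHERE ARGUMENT WORKS

The first step holds for every start.

**Lemma 1 (Speed limit).** *Every trajectory satisfies $\|\dot\xi(t)\|=O(1/t)$.*

Consequently $\|\xi(t)\|=O(\log t)$, and the Hessian grows at most polynomially along the trajectory.

The second step concerns any smooth nonnegative loss that is definable in the sense of Appendix A. By non-oscillation, the eigenvalues of $t\nabla^2L(\Theta(t))$ have limits

$$-\infty\le\chi_1\le\dots\le\chi_M\le+\infty,$$

which we call the *exponents* of the trajectory. If $\mu\in\mathbb R$ is not an exponent, the sum of the eigenspaces with eigenvalue below $\mu$ converges to a subspace $V_\mu$. Write $P_W$ for orthogonal projection onto a subspace $W$, and $\operatorname{vol}_W$ for Lebesgue outer measure on $W$.

**Theorem 2 (Volume of a family of trajectories).** *Let $L:\mathbb R^M\to[0,\infty)$ be smooth and definable. Suppose that $\|\nabla^2L\|$ grows at most polynomially in $t$ along each gradient trajectory. Let $\Omega$ be a Borel set of starts, and let $\Omega_t$ be its image at time $t$. Almost every trajectory starting in $\Omega$ has the following properties.*

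1. *Its lowest exponent satisfies $\chi_1>-\infty$.*
2. *If $\mu$ is not one of its exponents, $W$ is a nonzero subspace with $P_WV_\mu=W$, and $\gamma>0$, then for all large $t$,*
$$\operatorname{vol}_W(P_W\Omega_t)\ge t^{-\mu\dim W-\gamma}. \tag{5}$$

Linearization alone does not prove (5). The set $\Omega$ may have empty interior, and its image could fold onto itself. Appendix C therefore compares pairs of trajectories directly.

The last step measures the rank of the Jacobian through

$$\sigma(\xi)=\min_{\|\varrho\|=1}\|(D_\xi F)^\top\varrho\|.$$

**Proposition 1 (No polynomial loss of rank).** *If $m\ge2n$, then almost every trajectory satisfies $\sigma(\xi(t))\ge t^{-o(1)}$.*

Equations (3) and (4) supply $n$ units whose coordinates contain $nD-n$ directions of exponent zero. By Theorem 2, a positive-measure family keeps volume $t^{-o(1)}$ in those directions. Polynomial loss of rank would confine the same units near a set of dimension $nD-n-1$, which is too small. Appendix D gives the details, and Appendix E deduces Theorem 1.

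## 5 SUCCESS UNDER DISCRETE TRAINING

**Corollary 2 (Fixed-step gradient descent).** *Consider the square loss under the assumptions of Theorem 1. Fix an initialization law with a density and $\delta>0$. There is $h_0>0$ such that, for every $0<h<h_0$, the iteration $\Theta_{k+1}=\Theta_k-h\nabla L(\Theta_k)$ converges geometrically to a point of zero loss with probability at least $1-\delta$.*

The proof is in Appendix E.

## 6 ARCHITECTURAL SCOPE: EXPONENTIAL UNITS REPAIR OTHER NETWORKS

In [1], an output bias repairs one particular basin. Exponential units repair every basin of a much larger class of models.

Let $g:\mathbb R^P\to\mathbb R^n$ give the predictions of another network with parameters $\vartheta$. Assume that $g$ is smooth and definable, and that $g$, $Dg$ and $D^2g$ are bounded by a polynomial in $\|\vartheta\|$. This covers feedforward and residual networks of any depth with softplus, tanh, SiLU, GELU or Gaussian-smoothed ReLU activations. Train $\Theta=(\vartheta,\xi)$ jointly, with

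$$F_i(\Theta)=g_i(\vartheta)+F_i^e(\xi),\qquad F_i^e(\xi)=\sum_{j=1}^m a_je^{w_j^\top x_i+b_j}. \tag{6}$$

**Theorem 3 (Joint training).** *Lemma 1, Proposition 1, Theorem 1 and Corollary 2 hold for the model (6).*

For example, adding sixteen exponential units to the network of [1], at any of its widths, leaves only a null set of failing starts. The appendices treat (6) throughout; the model (1) is the case $P=0$, $g=0$.

The equal-norm assumption cannot simply be deleted, as a construction of the type in [6] shows.

**Proposition 2 (Unequal norms).** *For the scalar inputs $-1,0,1$ and either loss, there are labels and weights such that, at every width, the model (1) has a nonempty open set of starts with positive limiting loss.*

## 7 LIMITATIONS

**What the theorems leave open.** The results are asymptotic. They do not bound the length of a training plateau, and the rates and the step size $h_0$ depend on the data and initialization. They say nothing about test error.

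The exponential is not a smoothing of ReLU, and the proof uses trainable hidden biases, which the model of [1] lacks. We do not decide whether some smooth ReLU has the same guarantee without added exponential units. We also do not claim that the constant in $m\ge2n$ is optimal.

All the convergence results use [16, Theorem 1.1]. This is a recent preprint whose authors report a Lean formalization. The other cited tools are classical, and no numerical computation is used.

## REFERENCES

[1] Anonymous. Activation Tails Select Suboptimal Profiles in Expressive Networks. Submission to ICLR 2027.

[2] K. L. Blackmore, R. C. Williamson and I. M. Y. Mareels. Local Minima and Attractors at Infinity for Gradient Descent Learning Algorithms. *J. Math. Systems, Estimation, and Control* 6(2), 1996.

[3] F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner and J. Brea. Flat Channels to Infinity in Neural Loss Landscapes. NeurIPS 2025.

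[4] Q. Nguyen and M. Hein. The Loss Surface of Deep and Wide Neural Networks. ICML 2017.

[5] D. Li, T. Ding and R. Sun. On the Benefit of Width for Neural Networks: Disappearance of Basins. arXiv:1812.11039.

[6] T. Ding, D. Li and R. Sun. Sub-Optimal Local Minima Exist for Neural Networks with Almost All Non-Linear Activations. arXiv:1911.01413.

[7] S. Liang, R. Sun, J. D. Lee and R. Srikant. Adding One Neuron Can Eliminate All Bad Local Minima. NeurIPS 2018.

[8] K. Kawaguchi and L. P. Kaelbling. Elimination of All Bad Local Minima in Deep Learning. AISTATS 2020.

[9] S. S. Du, X. Zhai, B. Póczos and A. Singh. Gradient Descent Provably Optimizes Over-parameterized Neural Networks. ICLR 2019.

[10] L. Chizat and F. Bach. On the Global Convergence of Gradient Descent for Over-parameterized Models using Optimal Transport. NeurIPS 2018.

[11] R. Petit, C. Poon and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

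[12] M. Soltanolkotabi, A. Javanmard and J. D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. arXiv:1707.04926.

[13] A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD Learns Over-parameterized Networks that Provably Generalize on Linearly Separable Data. ICLR 2018.

[14] R. Panigrahy, S. Sachdeva and Q. Zhang. Convergence Results for Neural Networks via Electrodynamics. arXiv:1702.00458.

[15] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient Descent Only Converges to Minimizers. COLT 2016.

[16] T. Do, A. Jentzen and B. Kuckuck. Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902.

[17] K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43:137–177, 2006.

[18] D. Ruelle. An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.* 9:83–87, 1978.

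[19] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84:497–540, 1996.

[20] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508:189–211, 1999.

[21] C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68:79–94, 1994.

[22] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Mathematics 1834, 2004.

[23] P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55:573–577, 2006.

## A DEFINABILITY AND NON-OSCILLATION

"Definable" refers to a fixed o-minimal structure containing the exponential and all restricted analytic functions. The structure $\mathbb R_{\mathrm{an},\exp}$ suffices for (1), and its Pfaffian closure [20] contains the activations listed in Section 6. We use cell decomposition, definable choice and the dimension formula for fibers [19], together with four facts.

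**(T1) Non-oscillation** [16, Theorem 1.1]. For a gradient trajectory of a definable $C^1$ function, bounded or not, the set of times spent in any definable set is a finite union of points and intervals.

Apply this to the potential $(t,\Theta)\mapsto t-L(\Theta)$. Every definable condition on $(t,\Theta(t))$ is then eventually true or eventually false.

Call $\psi(t,\Theta(t))$ an *observable* if $\psi$ is definable. A prime denotes differentiation in $s=\log t$. The trajectory eventually stays in one $C^1$ cell on which $\psi$ is $C^1$. Hence an observable is eventually differentiable, and its derivative is again an observable. In particular, each scalar observable is eventually monotone and has a limit in $[-\infty,\infty]$. Applying this to $\psi'$ gives three rules.

- If $\psi$ is bounded, all its $s$-derivatives tend to zero.
- If $\psi=O(\log t)$, then $\psi'$ has a finite limit.
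- If $\psi=O(t^\alpha)$, then all its $s$-derivatives are $O(t^\alpha)$. This is the first rule applied to $t^{-\alpha}\psi$.

**(T2) Polynomial bounds** [21]. The structure $\mathbb R_{\mathrm{an}}^{\mathbb R}$, generated by restricted analytic functions and real powers, is o-minimal. Every real function of one variable definable in it grows at most polynomially.

**(T3) Quasi-convex pieces** [17, Section 1]. A definable family of subsets of $\mathbb R^k$ has a finite partition into definable families with the following property. Any two points of one piece, at the same parameter value, are joined within that piece by a piecewise $C^1$ arc of length at most $C(k)$ times their distance.

**(T4) Volume and inradius** [22, Chapter 5]. In a definable family of subsets of a fixed ball in $\mathbb R^k$, a set containing no closed ball of radius $\rho$ has volume at most $C\rho$. Indeed, it lies within $\rho$ of its boundary, and the boundaries are covered by $O(\rho^{1-k})$ balls of radius $\rho$, uniformly in the family.

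## B THE SPEED LIMIT

We prove Lemma 1. The idea is to reproduce the motion of the predictions along a comparison path of speed $O(1/t)$.

Put $\eta=\|\dot\xi\|$. Since $\dot\xi=(DF^e)^\top r$, we have $\eta^2=r\cdot\dot F^e$. By (T1) we may assume that $\eta\ge1/t$ for large $t$, and that each $a_j$ eventually has a constant sign or vanishes identically.

For the units with $a_j\ne0$, collect the coordinates $(w_j,b_j+\log|a_j|)$ into a vector $\zeta$. Each $F_i^e$ is a fixed signed sum of exponentials of linear forms in $\zeta$. Set

$$\Psi_i(\zeta)=\arctan F_i^e,\qquad \omega_i=r_i\big(1+(F_i^e)^2\big)/\eta.$$

The vector $\eta\,D\Psi^\top\omega$ consists of coordinates of $\dot\xi$. Therefore

$$\|D\Psi(\zeta)^\top\omega\|\le1,\qquad \omega\cdot\dot\Psi=\eta. \tag{7}$$

For both losses, $|r_i|(1+F_i^2)$ is bounded on sublevel sets of $L$. By (2), $g(\vartheta(t))$ grows at most polynomially. Thus $\|\omega\|\le t^K$ for some positive integer $K$ and all large $t$.

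Call any pair $(\zeta,\omega)$ *admissible* if it satisfies the inequality in (7). For $t\ge1$, let $N(t)$ be the infimum of the numbers $N\ge1$ with the following property. For every admissible pair with $\|\omega\|\le t^K$, there is an admissible $(\hat\zeta,\hat\omega)$ such that

$$\|\Psi(\hat\zeta)-\Psi(\zeta)\|+\|\hat\omega-\omega\|\le t^{-K},\qquad N^{-1}\le e^{\hat\zeta_k}\le N\quad\text{for all }k. \tag{8}$$

For fixed $t$, the relevant points $(\Psi(\zeta),\omega)$ form a bounded set. Choosing a finite net within that set shows that $N(t)<\infty$.

In the variables $e^{\zeta_k}$, both $\Psi$ and $D_\zeta\Psi$ are definable in $\mathbb R_{\mathrm{an}}^{\mathbb R}$. Hence so is $N(t)$, and (T2) bounds it by a power of $t$. Definable choice now gives observables $\hat\zeta(t),\hat\omega(t)$ that are admissible, satisfy the first inequality in (8), and have $\hat\zeta=O(\log t)$.

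Write $\hat\Psi=\Psi(\hat\zeta)$. The rules following (T1) give

$$\dot{\hat\zeta}=O(1/t),\qquad \dot\Psi-\dot{\hat\Psi}=O(t^{-K-1}),\qquad \dot\Psi=o(1/t).$$

Admissibility gives $|\hat\omega\cdot\dot{\hat\Psi}|\le\|\dot{\hat\zeta}\|$. Consequently

$$\eta=\hat\omega\cdot\dot{\hat\Psi}+\hat\omega\cdot(\dot\Psi-\dot{\hat\Psi})+(\omega-\hat\omega)\cdot\dot\Psi=O(1/t).\qquad\square$$

## C VOLUME OF A FAMILY OF TRAJECTORIES

We prove Theorem 2. Put $A=t\nabla^2L(\Theta(t))$, so that the linearized flow is $\delta'=-A\delta$.

### C.1 Spectral levels and a limiting tangent plane

Ratios of eigenvalues of $A$ are observables. Put the bounded eigenvalues in level $0$, and group the others into levels $1,\dots,q$ by their order of growth. Let $\kappa_0=1$. For $l\ge1$, let $\kappa_l$ be the absolute value of the first eigenvalue in level $l$. The levels are ordered so that $\kappa_{l+1}/\kappa_l\to\infty$. Polynomial growth of the Hessian implies that each $(\log\kappa_l)'$ has a finite limit.

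The spectral projector $\Pi_l$ of level $l$ converges to a projector $P_l$, whose range we call $E_l$. The matrix $A\Pi_l/\kappa_l$ converges to a symmetric operator $B_l$ on $E_l$, which is invertible for $l\ge1$. The eigenvalues of $B_0$ are the finite exponents. We call the grouping of eigenvalue indices, together with $(P_l,B_l)_l$, the *spectral data* of the trajectory.

Let $X_k(t,\Theta)$ be the smooth definable function that equals $(-d/ds)^k\Theta$ along trajectories. For $h\in(0,\infty)^q$, with $h_0=1$, define

$$Y(t,h,\Theta)=(Y_0,\dots,Y_{q+1}),\qquad Y_k=\frac{X_k(t,\Theta)}{h_0\cdots h_{k-1}}.$$

Since $Y_0=\Theta$, the map $Y(t,h,\cdot)$ is an embedding.

**Lemma 2 (Limiting tangent plane).** *Along a trajectory, take $h=\kappa$. The distance from the unit tangent vectors of this embedding at $\Theta(t)$ to the subspace*

$$\mathcal T=\{Z:\ Z_k=v_k+B_{k-1}v_{k-1},\ \ v_l\in E_l\ (0\le l\le q)\}$$

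*tends to zero uniformly. Terms with index $-1$ or $q+1$ are omitted.*

*Proof.* For a solution $\delta$ of the linearized flow, put $\delta_k=D_\Theta X_k\,\delta=(-d/ds)^k\delta$. Every tangent vector has the form $Z_k=\delta_k/(\kappa_0\cdots\kappa_{k-1})$.

For $l\ge1$, let $G_l$ be the inverse of $A$ on level $l$, extended by zero. Since $\delta_1=A\delta_0$,

$$G_l\delta_1=\Pi_l\delta_0,\qquad \Pi_0\delta_1=A\Pi_0\delta_0.$$

All coefficients here are bounded observables, so their derivatives tend to zero. Differentiate $k\le q$ times and divide by $\kappa_0\cdots\kappa_{k-1}$. The terms containing a differentiated coefficient involve only $\delta_0,\dots,\delta_k$. Thus, uniformly in $\delta$,

$$\kappa_kG_lZ_{k+1}=\Pi_lZ_k+o(\|Z\|),\qquad \kappa_k\Pi_0Z_{k+1}=A\Pi_0Z_k+o(\|Z\|).$$

On level $l$, the singular values of $\kappa_kG_l$ are comparable to $\kappa_k/\kappa_l$. Any limit of unit tangent vectors therefore satisfies, for $0\le l\le q$,

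$$P_lZ_k=0\ \ (k<l),\qquad P_lZ_{l+1}=B_lP_lZ_l,\qquad P_lZ_{k+1}=0\ \ (k>l).$$

These equations say that $Z\in\mathcal T$, with $v_l=P_lZ_l$. $\square$

### C.2 From tangent vectors to pairs of trajectories

The spectral data are a Borel function of the start, with values in a second countable space. Hence almost every start in $\Omega$ has this property: each neighborhood of its spectral data is attained on a positive-measure subset of $\Omega$. Fix such a reference trajectory. From now on, $P_l$, $B_l$ and $\mathcal T$ refer to it.

If its exponent $\chi_1$ is $-\infty$, choose $\mu<-1$ below all its finite exponents; we will reach a contradiction. Otherwise fix $\mu$ and $W$ as in the theorem. Choose small constants $\gamma$, $\beta$ and $\varepsilon$, in that order. Constants in terms $O(\varepsilon)$ depend only on $M$ and the reference data.

Let $\Gamma_{t,h}$ be the part of the image of $Y(t,h,\cdot)$ where all unit tangent vectors are within $\varepsilon$ of $\mathcal T$. Partition this definable family by (T3). Integrating along the connecting arc shows that the difference $\Delta Y$ of two points in one piece satisfies

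$$\operatorname{dist}(\Delta Y,\mathcal T)=O(\varepsilon)\|\Delta Y\|. \tag{9}$$

To apply (9), two trajectories must lie in the same piece for the same $h$. We arrange this by passing to subsets of positive measure.

First keep only trajectories whose spectral data are sufficiently close to the reference. By Lemma 2 there is $\varepsilon_1>0$ such that each of them satisfies $Y(t,h,\Theta(t))\in\Gamma_{t,h}$ at all late times, whenever $h_l=c_l\kappa_l$ with $c\in[1,1+\varepsilon_1]^q$.

The pieces divide this cube of values of $c$ into finitely many sets, which form definable families indexed by $(t,\Theta)$. By (T4), one of these sets contains a cube from a fixed finite grid. For a given grid cube and piece, containment is a definable condition on $(t,\Theta)$. By (T1), one such condition holds at all late times. Keep a positive-measure set on which it is the same condition. When $q=0$, this step only selects a piece.

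We obtain constants $c_l\ge1$ and $\rho>0$, and one piece $\Gamma^*$. After further restriction to a set of positive measure, there are common constants $\nu_l$, $s_0$ and $C$ such that, for $s\ge s_0$:

- **(a)** $Y(t,h,\Theta(t))\in\Gamma^*_{t,h}$ whenever $|\log h_l-\log(c_l\kappa_l)|\le\rho$ for $1\le l\le q$;
- **(b)** $|(\log\kappa_l)'-\nu_l|\le\gamma\rho$ and $\varepsilon\kappa_l\ge1+\sum_i|(\log\kappa_i)'|$ for $1\le l\le q$;
- **(c)** $\|X_k\|\le Ce^{s/2}$ for $0\le k\le q+1$.

Here (b) uses the finite limits of $(\log\kappa_l)'$, and (c) follows from (2) and the third rule after (T1).

Fix a final time $S>s_0$. At times spaced by $1/(4\gamma)$ in $[s_0,S]$, starting from $s_0$, record each $\log\kappa_l-\nu_ls$, rounded down to a multiple of $\rho/4$. Trajectories with the same record form a *class*. By (b), each entry has at most three possible successors. Hence

$$\#\{\text{classes}\}\le Ce^{5M\gamma S}. \tag{10}$$

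Within a class, the functions $\log\kappa_l$ differ by less than $\rho$ throughout $[s_0,S]$. Set $h_l(s)=c_l\kappa_l(s)$ using one member of the class. By (a), estimate (9) then holds for every pair in the class at every such time.

For such a pair put $v_l=P_l\Delta Y_l$. Equation (9) gives

$$\|\Delta Y\|\asymp\|v\|,\qquad P_l\Delta Y_{l+1}=B_lv_l+O(\varepsilon)\|v\|.$$

Also $Y_l'=-h_lY_{l+1}-(\log(h_0\cdots h_{l-1}))'\,Y_l$. The last term vanishes for $l=0$ and is absorbed by (b) for $l\ge1$. We conclude that

$$v_l'=-h_l\big(B_lv_l+O(\varepsilon)\|v\|\big)\quad(0\le l\le q),\qquad \Delta\Theta=v_0+O(\varepsilon)\|v\|. \tag{11}$$

The error in each equation is now small relative to the rate of that level.

### C.3 An invariant cone

Split $v_0$ into its components for eigenvalues of $B_0$ below and above $\mu$. For $l\ge1$, split $v_l$ into its components for negative and positive eigenvalues of $B_l$. Call these the lower and upper components. Let $U$ be the largest norm of a lower component, and $U^+$ the largest norm of an upper component, or zero if there is none.

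Suppose $U>0$ and $U^+\le\beta U$. Recall that $h_l\ge1/\varepsilon$ for $l\ge1$. For small $\varepsilon$, equation (11) has two consequences.

- A lower component of norm $U$ has logarithmic growth rate greater than $-\mu$.
- An upper component of norm $\beta U$ has logarithmic growth rate less than $-\mu$.

Thus $e^{\mu s}U$ is nondecreasing in the cone $U^+<\beta U$, and there can be no first exit from it. A pair that starts in the cone stays there, with

$$U(S)\ge e^{-\mu(S-s_0)}U(s_0). \tag{12}$$

The flow preserves positivity of measure. Choose a position $\Theta^\circ$ of the retained set at time $s_0$ such that all its neighborhoods meet that set in positive measure. At $\Theta^\circ$, with $h_l=c_l\kappa_l$, the linear map $\delta\mapsto(P_lD_\Theta Y_l\,\delta)_l$ is an isomorphism, because the tangent vectors are close to $\mathcal T$. Let $N$ be the preimage of the sum of the lower subspaces. Its dimension $k$ is at least one.

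Restrict to a small ball about $\Theta^\circ$. By continuity in $\Theta$ and $h$, every pair in this ball with nonzero difference in $N$ starts in the cone and satisfies $U(s_0)\ge c\|\Delta\Theta(s_0)\|$. By Fubini's theorem, some translate of $N$ meets the retained set in a set $\Sigma$ of positive $k$-dimensional measure. Neither $\Sigma$ nor $c$ depends on $S$. We now consider only the classes within $\Sigma$.

If $\chi_1=-\infty$, then $\mu<-1$, while (c) gives $U(S)\le Ce^{S/2}$. By (12), each class has initial diameter at most $Ce^{-S/2}$. With (10), the measure of $\Sigma$ is at most $Ce^{(5M\gamma-k/2)S}$. For small $\gamma$ this tends to zero, a contradiction. This proves part 1.

### C.4 The volume estimate

Now $\chi_1>-\infty$. The only lower component is $P_V\Delta\Theta$, where $V=V_\mu$ has dimension $k$. In the cone,

$$\|\Delta\Theta-P_V\Delta\Theta\|\le(\beta+O(\varepsilon))\|P_V\Delta\Theta\|. \tag{13}$$

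Put $\pi=e^{\mu s}P_V\Theta$ and $B=(\mu-B_0)|_V$, which is positive definite. By (11), differences within a class satisfy $\Delta\pi'=B\Delta\pi+O(\varepsilon)\|\Delta\pi\|$. Since $\varepsilon$ was chosen after $\gamma$, Gronwall's inequality gives

$$\|e^{-\tau B}\Delta\pi(s+\tau)-\Delta\pi(s)\|\le\tfrac12\|\Delta\pi(s)\|,\qquad 0\le\tau\le1/\gamma,$$

whenever $[s,s+\tau]\subset[s_0,S]$.

Over such an interval, the volume of the $\pi$-image of a class is multiplied by at least $2^{-k}\det e^{\tau B}$. A subset of diameter one is carried into a translate of the image under $e^{\tau B}$ of a ball of radius $3/2$. All semiaxes of this ellipsoid exceed one, so it is covered by $C(k)\det e^{\tau B}$ sets of diameter one. The ratio of volume to covering number therefore drops by at most a dimensional factor.

At most $\gamma S+1$ intervals are needed. By (10), some class has initial volume at least $ce^{-5M\gamma S}$, and its initial covering number is bounded independently of $S$. At time $t=e^S$, a subset of this class consequently has a $P_V$-image with

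$$\text{diameter}\le t^{-\mu},\qquad \text{volume}\ge c\,t^{-\mu k-C(M)\gamma}.$$

Since $P_WV=W$, the map $Q=(P_W,P_{V\cap W^\perp})$ restricts to an isomorphism from $V$ onto $W\times(V\cap W^\perp)$. For small $\beta$, (13) gives $\|Q\Delta\Theta\|\asymp\|P_V\Delta\Theta\|$. The $Q$-image thus obeys the same two bounds, up to constants.

Its second component has dimension $k-\dim W$ and diameter $O(t^{-\mu})$. Its first component therefore has volume at least $c\,t^{-\mu\dim W-C(M)\gamma}$. Since $\gamma$ was arbitrarily small, this proves (5). $\square$

## D NO POLYNOMIAL LOSS OF RANK

We prove Proposition 1. Lemma 1, equation (2) and the growth assumption on $g$ show that Theorem 2 applies. Let $P_\xi$ project onto the coordinates of the exponential units. Because (6) is additive, a vector $\delta$ in these coordinates satisfies

$$DF\,\delta=0\quad\Longrightarrow\quad A\delta=-t\operatorname{diag}(H_1,\dots,H_m)\,\delta. \tag{14}$$

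**Expanding directions avoid the exponential units.** By Lemma 1, the sets of starts

$$\Omega^C=\{\Theta(0):\ \|\xi(t)\|\le C\log t\text{ for all }t\ge2\},\qquad C\in\mathbb N,$$

cover parameter space. Take a trajectory satisfying the conclusions of Theorem 2 for one of them, and choose $\mu<0$ above all its negative exponents.

If $W=P_\xi V_\mu$ were nonzero, then $P_WV_\mu=W$. By (5), the volume of $P_W\Omega^C_t$ would grow like a positive power of $t$. But this set lies in a ball of radius $C\log t$. Hence $P_\xi V_\mu=0$. Since also $\chi_1>-\infty$, almost every trajectory satisfies

$$\delta^\top A\delta\ge-o(1)\|\delta\|^2\qquad\text{uniformly for }\delta\in\operatorname{range}P_\xi. \tag{15}$$

**At least $n$ units have negligible curvature.** Fix a trajectory satisfying (15). Suppose that $\lim t\lambda_{\max}(H_j)>0$ for $n+1$ units. The span of their top eigenvectors meets $\ker DF$ nontrivially, and then (14) contradicts (15).

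Since $m\ge2n$, there is thus a set $J$ of $n$ units with $\lim t\lambda_{\max}(H_j)\le0$. By (4), the limit of $t\operatorname{tr}H_j$ is nonnegative, since a negative limit would eventually make $a_j^2$ negative. These two facts force every eigenvalue of $tH_j$ to tend to zero. The second identity in (4) then gives

$$t\|H_j\|\to0,\qquad \|\xi_j(t)\|=o(\log t)\qquad(j\in J). \tag{16}$$

The vectors in $\ker DF$ supported on $J$ form a space of dimension at least $nD-n$. On it, $\|A\delta\|=o(\|\delta\|)$ by (14) and (16). Taking a limit along a sequence of times gives a subspace $W$, supported on $J$, with

$$\dim W=nD-n,\qquad W\subset V_\mu\quad\text{for every }\mu>0\text{ that is not an exponent}. \tag{17}$$

**Degenerate configurations have small volume.** We need one geometric estimate.

**Lemma 3.** *Fix $\alpha>0$, a function $\epsilon(t)\to0$, and a subspace $W\subset(\mathbb R^D)^n$ of dimension $nD-n$. Let $\mathcal Z_t$ consist of the points $(\xi_1,\dots,\xi_n)$ of norm at most $\epsilon(t)\log t$ for which some unit vector $\varrho\in\mathbb R^n$ satisfies $\|\nabla u_\varrho(\xi_j)\|\le t^{-\alpha}$ for all $j$. Then there is $\gamma_0>0$ such that $\operatorname{vol}_W(P_W\mathcal Z_t)\le t^{-\gamma_0}$ for large $t$.*

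*Proof.* Cover $\mathcal Z_t$ by $O((\log t)^{nD})$ unit balls with centers $\xi^\circ\in\mathcal Z_t$. In coordinates centered at $\xi^\circ$, the potential of unit $j$ is

$$(a_j^\circ+a)\,e^b\,G_j(w),\qquad G_j(w)=\sum_i\varrho_ic_{ij}e^{w^\top x_i}, \tag{18}$$

where $c_{ij}=\exp(w_j^{\circ\top}x_i+b_j^\circ)$. Uniformly over the centers, $|a_j^\circ|$, $c_{ij}$ and $1/c_{ij}$ are at most $t^{o(1)}$.

Now regard $a_j^\circ\in\mathbb R$ and $c_{ij}>0$ as free parameters. Let $\mathcal Z(a^\circ,c,\eta)$ be the set of points in the closed unit ball at which, for some unit $\varrho$, all $n$ gradients of (18) have norm at most $\eta$. This family is definable using restricted analytic functions alone.

Consider $\eta=0$ and fix $\varrho$. Each $G_j$ is a nonzero analytic function, because the inputs are distinct. The critical set of (18) is

$$\{a=-a_j^\circ,\ G_j=0\}\ \cup\ \{G_j=0,\ \nabla G_j=0\}.$$

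The first set has codimension at least two. So does the second. Otherwise $G_j$, which solves $\Delta G_j=R^2G_j$, would have zero Cauchy data on a piece of analytic hypersurface. It would then vanish identically by Cauchy–Kovalevskaya uniqueness. Allowing $\varrho$ to vary over the unit sphere, we obtain

$$\dim\mathcal Z(a^\circ,c,0)\le(n-1)+n(D-2)<\dim W. \tag{19}$$

For $T\ge1$, restrict the parameters to $|a_j^\circ|\le T$ and $T^{-1}\le c_{ij}\le T$. There is $\eta>0$ such that none of the sets $P_W\mathcal Z(a^\circ,c,\eta)$ contains a closed ball of radius $1/T$. If there were no such $\eta$, compactness would produce such a ball at $\eta=0$, contrary to (19).

The supremum of the valid $\eta\le1$ is a positive function of $T$ definable in $\mathbb R_{\mathrm{an}}^{\mathbb R}$. By (T2), it exceeds $T^{-K}$ for some $K>0$ and all large $T$.

Take $T=t^{\alpha/K}$. For large $t$, the parameters of every covering ball are in the permitted range. By (T4), each ball contributes projected volume $O(t^{-\alpha/K})$. Summing proves the lemma with $\gamma_0=\alpha/(2K)$. $\square$

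**Completion of the proof.** Suppose Proposition 1 fails on a set of positive measure. By (T1), there are $\alpha>0$, $t_0$ and a positive-measure Borel set $\Omega$ on which

$$\sigma(\xi(t))\le t^{-\alpha}\qquad\text{for all }t\ge t_0.$$

Shrink $\Omega$ so that (16) holds with a common set $J$. By Egorov's theorem, we may also assume that $\|\xi_j(t)\|/\log t\to0$ uniformly on $\Omega$ for $j\in J$. The $J$-coordinates of $\Omega_t$ then lie in a set $\mathcal Z_t$ as in Lemma 3.

Choose a trajectory in $\Omega$ satisfying the conclusions of Theorem 2 for this set, and take its subspace $W$ from (17). For arbitrarily small $\mu,\gamma>0$ and all large $t$,

$$t^{-\mu\dim W-\gamma}\le\operatorname{vol}_W(P_W\Omega_t)\le t^{-\gamma_0}.$$

This is impossible once $\mu\dim W+\gamma<\gamma_0$. $\square$

## E CONVERGENCE, DISCRETE STEPS, AND UNEQUAL NORMS

### E.1 Proof of Theorems 1 and 3

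Fix a trajectory satisfying Proposition 1. Since $\dot\xi=(D_\xi F)^\top r$, Lemma 1 gives

$$\|r\|\le\|\dot\xi\|/\sigma\le t^{-1+o(1)}.$$

For the logistic loss, $r\to0$ forces every margin $y_iF_i$ to tend to $+\infty$. Then $p_i\ell_i(F_i)/|r_i|\to1$, so $L\le t^{-1+o(1)}$.

For the square loss, $\|r\|^2\asymp L$. Eventually $\sigma\ge t^{-1/4}$, so $\dot L\le-ct^{-1/2}L$ and $L=O(e^{-c\sqrt t})$. The path length on $[t,t+1]$ is at most $\sqrt{L(\Theta(t))}$. Hence $\Theta(t)$ converges to a zero-loss point $\Theta_*=(\vartheta_*,\xi_*)$ faster than any power of $t$. Since $\sigma$ is locally Lipschitz, for large $t$ we get

$$\sigma(\xi_*)\ge t^{-1/4}-C\|\Theta(t)-\Theta_*\|>0.$$

It follows that $cL\le\|\nabla L\|^2\le CL$ on a ball about $\Theta_*$. While a trajectory remains in this ball, its loss decays exponentially, and its length is at most a constant times the square root of its initial loss. Every trajectory entering a sufficiently small concentric open ball therefore stays in the larger ball and converges exponentially to a zero-loss point.

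Let $\mathcal U$ be the set of starts whose trajectories enter one of these smaller balls. It is open by continuous dependence, and it contains almost every start. The remaining assertion of Theorem 3, Corollary 2, is proved next. $\square$

### E.2 Proof of Corollary 2

In the larger ball about $\Theta_*$, sufficiently small steps satisfy

$$L(\Theta_{k+1})\le(1-ch/2)L(\Theta_k),\qquad \|\Theta_{k+1}-\Theta_k\|\le h\sqrt{CL(\Theta_k)}.$$

Summing gives the same length bound as for the flow, uniformly in small $h$. Thus a fixed neighborhood of $\Theta_*$ also leads to geometric convergence of gradient descent.

Each flow starting in $\mathcal U$ reaches such a neighborhood of its limit in finite time. Euler's method converges to the flow on finite time intervals, locally uniformly in the start. Hence one step-size bound works on any compact subset of $\mathcal U$. Choose such a subset with initialization probability at least $1-\delta$. $\square$

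### E.3 Proof of Proposition 2

Let $\Theta_*$ have $a_j=1/m$ and $w_j=b_j=0$, so that $F(\Theta_*)=(1,1,1)$. For the square loss, take $y=(0,3,0)$ and unit weights. For the logistic loss, take $y=(-1,1,-1)$ and $p=(1+e^{-1},\,2+2e,\,1+e^{-1})$. In both cases the residual at $\Theta_*$ is $r=(-1,2,-1)$.

Whenever all $a_j>0$, convexity of the loss in the predictions gives

$$L(\Theta)-L(\Theta_*)\ge-r\cdot\big(F(\Theta)-F(\Theta_*)\big)=\sum_ja_je^{b_j}\big(e^{w_j/2}-e^{-w_j/2}\big)^2\ge0.$$

A local minimum of a real-analytic function is Lyapunov stable under gradient flow [23]. All sufficiently nearby trajectories therefore keep their readouts positive, and their loss stays at least $L(\Theta_*)>0$. $\square$
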